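# Sparse Causal Preselection without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for causal discovery first select a few candidate parents for each gene. The guarantee for this step in SDCI states that the candidates form the Markov boundary of the gene in the causal graph. It requires faithfulness, without which almost every gene can lose a true parent. We show that repeating the same selection on random subsets of genes removes the need for faithfulness. From observational data alone, each gene receives $O(\varepsilon^{-k})$ candidate parent sets, where $k$ bounds the number of parents. For all but an $\varepsilon$ fraction of the $d$ genes, one candidate is exactly the true parent set. The constant depends on $k$ and on the signal levels, but not on $d$ or the out-degrees. The exceptional fraction is unavoidable, and the exponent $k$ is optimal. For discrete expression levels, $O(\log(d/\varepsilon))$ control cells and an optimal $O(\log(1/\varepsilon))$ cells per knockout then identify the parents of all but an expected $\varepsilon$ fraction of the genes.

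## 1. Introduction

Gene regulatory networks have thousands of nodes, so it is useful to discard most possible edges before searching for a causal graph. SDCI (Anonymous, 2023) does this by regressing each gene on all the others with a sparsity penalty. Its main theorem says that, with infinite data and a small enough penalty, the selected genes are the parents, the children and the co-parents. No true parent is lost, and at most $dk(k+1)$ candidate edges remain. The same guarantee supports SDCD (Nazaret et al., 2024).

This theorem has two demanding hypotheses. First, the model must represent the law of a gene given all other genes, which can be much more complicated than its causal mechanism. Second, the distribution must be faithful, meaning that every conditional independence is implied by the graph. Near-violations of faithfulness are common (Uhler et al., 2013).

Other guarantees weaken or replace faithfulness. Screens based on the precision matrix exclude certain cancellations (Loh & Bühlmann, 2014; Ng et al., 2021; Xu et al., 2026). Lee et al. (2026) find Markov blankets under a higher-order relaxation of faithfulness. Raskutti & Uhler (2018) assume that the true graph is the sparsest one, and Gao & Aragam (2021) assume entropy conditions that reveal the causal order. Interventions offer another route (Mazaheri et al., 2026; Hou et al., 2026), and Bello & Honorio (2018) use logarithmically many samples per interventional query.

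We prove a preselection guarantee that needs none of these conditions and no interventions. To our knowledge, it is the first such guarantee with a linear number of candidate edges for general nonlinear models. Our results are as follows.

1. Each gene receives a bounded number of candidates, and all but $\varepsilon d$ genes keep all their parents of non-negligible strength. The model only has to contain the causal mechanisms (Theorem 1).
2. For bounded likelihoods, $O(\log d)$ cells suffice (Theorem 2).
3. No observational method has a better dependence on $\varepsilon$ (Theorem 3).
4. A number of cells per knockout that does not grow with $d$ selects the true parent set among the candidates (Theorem 4).

Several ingredients have precedents. Random feature subsets go back to Ho (1998) and are used for gene networks in GENIE3 (Huynh-Thu et al., 2010). Thresholding selection frequencies is the idea of stability selection (Meinshausen & Bühlmann, 2010). Our count of the candidates follows the sampling argument of Clarkson & Shor (1989). Lemma 1 is a chain-rule inequality related to the conservation of directed information (Massey & Massey, 2005), and our use of it is in the spirit of the pinning lemma (Montanari, 2008).

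## 2. Background

**The data.** A control cell is a draw $X=(X_g)_{g\in V}$ from a distribution $P$, with $|V|=d$. Expression levels may be discrete or continuous. In a knockout cell for $g$, the mechanism of $g$ is replaced by the constant $0$. Cells are independent.

**Causal models.** We assume that $P$ has a density that factorizes on a directed acyclic graph (DAG) $G$:
$$p(x)=\prod_{g\in V}p_g(x_g\mid x_{\mathrm{pa}_g}).$$
We call $p_g$ the mechanism of $g$. For $S\subset V\setminus\{g\}$, write $I_g(S)$ for the mutual information $I(X_g;X_S)$. Let $J>0$ be a finite number with
$$\frac1d\sum_{g\in V}I_g(\mathrm{pa}_g)\le J. \tag{1}$$
The left side is the same for every DAG on which $P$ factorizes (Appendix A). With $q$ expression levels one can take $J=\log q$.

**Edge strength.** Fix $k\ge1$. For a gene $g$ with at most $k$ parents and a parent $a$, define
$$D_g(S)=I(X_g;X_{\mathrm{pa}_g}\mid X_S)+I(X_g;X_S\mid X_{\mathrm{pa}_g}),$$
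$$\gamma(a\to g)=\min\{D_g(S): S\subset V\setminus\{a,g\},\ |S|\le k\}. \tag{2}$$
A faithfulness condition would require the first term of $D_g(S)$ to be positive, and cancellations can make it zero. They cannot make both terms zero. Proposition 1 bounds the strength (2) from below in terms of the effect of $a$ on the mechanism $p_g$.

## 3. Subsampled Preselection

**Intuition.** Once the parents of $g$ are known, further genes help to predict $g$ only if they include a descendant of $g$. A random subset of genes may contain many descendants. However, a small subset carries little information in total, so it can improve the prediction of only a few genes. For every other gene, the parents win the regression whenever they all fall in the subset.

**The model.** For $|S|\le k$, let $\mathcal F_{g,S}$ be a class of conditional densities of $x_g$ given $x_S$. The population score is
$$s_g(S)=\sup_{f\in\mathcal F_{g,S}}\mathbb E\log f(X_g\mid X_S).$$
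The empirical score replaces the expectation by an average over control cells.

**Stage 1: Selection on random subsets.** Choose a penalty $\lambda$, a rate $\rho$ and a number of rounds $N$. In each round, draw $R\subset V$ by including each gene independently with probability $\rho$. For every $g\in V$, compute
$$\hat S_g(R)\in\operatorname*{arg\,max}_{S\subset R\setminus\{g\},\ |S|\le k}\ s_g(S)-\lambda|S|. \tag{3}$$
Return two objects for each gene.

- The **list** $\mathcal L_g$ contains the sets selected in at least a fraction $\rho^k/4$ of the rounds.
- The **mask** $M_g$ contains the genes that belong to the selected set in at least a fraction $\rho^k/4$ of the rounds.

At most $d^{k+1}$ scores are needed, and genes can be processed in parallel. With $R=V$ and no size limit, (3) is the first stage of SDCI on observational data.

**Stage 2: Choosing among the candidates.** The masks can be passed to any constrained graph search. If expression is discrete and $m$ knockout cells $x^1,\dots,x^m$ are available for $g$, we instead choose
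$$\widehat{\mathrm{pa}}_g\in\operatorname*{arg\,min}_{S\in\mathcal L_g}\ \frac1m\sum_{i=1}^m\log\hat P(X_g=0\mid X_S=x_S^i)+\theta|S|. \tag{4}$$
Here $\hat P$ is the empirical law of the control cells, and an empty list yields the empty set. The rule favors the set under which the knockout looks most surprising.

## 4. Theoretical guarantees

For a gene $g$ with at most $k$ parents, call the scores *valid* if, for some constant $c_g$,
$$s_g(S)\le c_g+I_g(S)+\lambda/4\ \text{ for all }|S|\le k,\qquad s_g(\mathrm{pa}_g)\ge c_g+I_g(\mathrm{pa}_g)-\lambda/4. \tag{5}$$
Population scores are valid whenever $p_g\in\mathcal F_{g,\mathrm{pa}_g}$ and $\log p_g$ is integrable. This follows from Gibbs' inequality with $c_g=\mathbb E\log p(X_g)$. All the other classes $\mathcal F_{g,S}$ may be misspecified.

**Theorem 1.** *Assume (1). Fix $\gamma>0$ and $\varepsilon,\delta\in(0,1)$, and run Stage 1 with*
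$$\lambda=\frac{\gamma}{k+2},\qquad \frac1\rho=1+\frac{4J}{\varepsilon\lambda},\qquad N=\left\lceil16\rho^{-k}\log\frac{d^{k+1}}\delta\right\rceil.$$
*Every gene satisfies*
$$|\mathcal L_g|\le4\rho^{-k},\qquad |M_g|\le4k\rho^{-k}.$$
*With probability at least $1-\delta$ over the subsets, the following holds for every DAG $G$ on which $P$ factorizes. There is a set $\mathcal E$ of at most $\varepsilon d$ genes, each with more than $1/(2\rho)$ descendants, such that for every $g\notin\mathcal E$ with at most $k$ parents and valid scores:*

1. *$M_g$ contains every parent of $g$ of strength at least $\gamma$;*
2. *if all parents of $g$ have strength at least $\gamma$, then $\mathrm{pa}_g\in\mathcal L_g$.*

The masks therefore contain at most
$$4kd\left(1+\frac{4(k+2)J}{\varepsilon\gamma}\right)^k$$
edges. The graph may also have weaker edges, or genes with more than $k$ parents, without affecting the guarantee for the others. One may add the sets selected by SDCI to the masks. When the hypotheses of its theorem hold, this costs at most $dk(k+1)$ edges and no parent is missed.

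The next result shows that strength is a local property, which cancellations between paths do not affect. Write TV for total variation distance.

**Proposition 1.** *Let $a\to g$ be an edge with $|\mathrm{pa}_g|\le k$.*

*(a) Suppose that every mechanism, at every value of its parents, dominates $\alpha\mu$ for a probability measure $\mu$. Let $Z$ have independent coordinates of law $\mu$, and obtain $Z'$ by resampling coordinate $a$. Then*
$$\gamma(a\to g)\ge\frac{\alpha^{2k}}4\,\mathbb E\,\mathrm{TV}\big(p_g(\cdot\mid Z_{\mathrm{pa}_g}),\,p_g(\cdot\mid Z'_{\mathrm{pa}_g})\big)^2.$$

*(b) Suppose that the model is linear Gaussian, with coefficient $b$ on $a\to g$ and all variances at most $v$. If all principal submatrices of the covariance of order at most $2k$ have eigenvalues at least $\sigma$, then $\gamma(a\to g)\ge b^2\sigma/(4v)$.*

Because $\lambda$ does not shrink with $d$, Theorem 1 extends to small samples.

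**Theorem 2.** *Suppose that $|\log f|\le B$ on every class $\mathcal F_{g,S}$. Suppose also that each class has a subset of size at most $K$ that approximates every $\log f$ uniformly within $\lambda/16$. Given*
$$n\ge\frac{128B^2}{\lambda^2}\log\frac{2Kd^{k+1}}\delta$$
*control cells, with probability at least $1-\delta$ the empirical scores are valid for all genes with $|\mathrm{pa}_g|\le k$ and $p_g\in\mathcal F_{g,\mathrm{pa}_g}$.*

We next show that neither the exceptional set nor the exponent can be avoided, even when $P$ is known exactly.

**Theorem 3.** *For every $r\ge2$ there is $\gamma_r>0$ with the following property. For every $L\ge2$ and arbitrarily large $d$, there are a distribution $P$ on $\{-1,1\}^d$ and a random DAG on which $P$ always factorizes. This DAG has in-degree at most $r$, and its strengths are at least $\gamma_r$ for every $k\le r$. For masks and lists computed from $P$:*

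1. *masks with at most $dL^{r-1}/(4r)$ edges in total miss, in expectation, a parent of at least $d/(4rL)$ genes that have $r-1$ parents;*
2. *lists with at most $L^r/2$ sets per gene miss, in expectation, the parent set of at least $d/(4rL)$ genes.*

*For $r=2$ there is also such an instance with $d=2L+1$, on which masks that never miss a parent have at least $(d-1)^2/4$ edges.*

Take $L$ just below $1/(4r\varepsilon)$. Part 1 with $r=k+1$ shows that the guarantee of Theorem 1 requires $\Omega(d\varepsilon^{-k})$ mask edges. Part 2 with $r=k\ge2$ shows that lists of length $\Omega(\varepsilon^{-k})$ are required even when every gene has at most $k$ parents. Both bounds match Theorem 1 up to factors independent of $d$ and $\varepsilon$.

Finally, short lists reduce the cost of perturbation experiments.

**Theorem 4.** *Suppose that genes have $q$ levels and at most $k$ parents, and that all mechanism probabilities are at least $\alpha$. Suppose that each parent of each gene $g$ can change $p_g(0\mid x_{\mathrm{pa}_g})$ by at least $\beta$ while the other parents are held at some fixed value. There is $C=C(k,q,\alpha,\beta)$ such that, for every $\varepsilon\le1/2$, the two stages achieve*
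$$\mathbb E\,\#\{g:\widehat{\mathrm{pa}}_g\ne\mathrm{pa}_g\}\le\varepsilon d$$
*from $n\ge C\log(d/\varepsilon)$ control cells and $m\ge C\log(1/\varepsilon)$ cells per knockout. Every method needs $m=\Omega(\log(1/\varepsilon))$, already for binary genes with at most one parent.*

## 5. Results on explicit models

**A network on which the Markov boundary fails.** Consider
$$X_g=\tfrac1{20}X_{g-1}-\tfrac14X_{g-2}-\tfrac14X_{g-3}+\xi_g,$$
with independent standard Gaussian noises, omitting terms whose index is below 1. For $2\le g\le d-2$, entry $(g-1,g)$ of the precision matrix is
$$-\tfrac1{20}-\tfrac1{80}+\tfrac1{16}=0.$$
With infinite data and any small enough penalty, the first stage of SDCI thus discards a true parent of $d-3$ genes.

The map $X\mapsto\xi$ has singular values in $[0.45,1.55]$, so the covariance has eigenvalues in $[0.4,5]$. Hence $J$ is bounded above and, by Proposition 1(b), all strengths are bounded below, uniformly in $d$. Theorem 1 retains all parents of at least $(1-\varepsilon)d$ genes, with $O(\varepsilon^{-3})$ candidates each.

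**Neural mechanisms.** The simulations of SDCI use Gaussian mechanisms whose means and variances are neural networks. Suppose that the means lie in $[-A,A]$ and the variances in $[\sigma_0^2,\sigma_1^2]$. Then Proposition 1(a) and (1) hold with
$$\mu=\mathcal N(0,\sigma_0^2/2),\qquad \alpha=\frac{\sigma_0}{\sqrt2\,\sigma_1}e^{-A^2/\sigma_0^2},\qquad J=\frac12\log\frac{A^2+\sigma_1^2}{\sigma_0^2}.$$
In such a model, the law of a gene given its children is generally not Gaussian. Networks with Gaussian outputs then violate the capacity hypothesis of the SDCI theorem. They satisfy (5) as soon as they contain the mechanisms.

## 6. Discussion

Without faithfulness, one distribution can be compatible with causal graphs whose union has quadratically many edges. Theorem 1 shows that each of these graphs, if sparse and with strong edges, still takes almost all of its parent sets from the same short lists.

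Some limitations remain. The constants are large, and we have not tested the method empirically. The exceptional genes have many descendants and may be of biological interest. As in SDCI, the theory assumes exact maximization. Our search uses up to $d^{k+1}$ fits, and no $d^{o(k)}$ algorithm is known for noisy parities, which the model allows. Finally, if every gene is promised to have at most $k$ parents, our bounds place the optimal exponent for the total mask size between $k-1$ and $k$ without determining it.

## A. Proofs of theorems

For a DAG $G$ on which $P$ factorizes and a set $R\subset V$, define
$$\eta_g(R)=I_g\big((R\setminus\{g\})\cup\mathrm{pa}_g\big)-I_g(\mathrm{pa}_g)\ge0.$$
This is the information that $R$ adds to the parents of $g$.

**Lemma 1.** *All the quantities $I_g(S)$ are finite, and every $R\subset V$ satisfies*
$$\sum_{g\notin R}\eta_g(R)\le\sum_{g\in R}I_g(\mathrm{pa}_g).$$

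*Proof.* Let $T(W)=\mathrm{KL}(P_W\,\|\bigotimes_{g\in W}P_g)\ge0$, where $P_W$ and $P_g$ denote marginals. The chain rule gives $T(W\cup\{g\})=T(W)+I_g(W)$ for $g\notin W$. Add the genes in a topological order. Each is independent of its predecessors given its parents, so
$$T(V)=\sum_{g\in V}I_g(\mathrm{pa}_g). \tag{6}$$
Thus the sum in (1) does not depend on $G$, and $I_g(S)\le T(V)<\infty$.

Now start from $R$ and add the remaining genes in the same topological order. When $g$ is added, both $R$ and $\mathrm{pa}_g$ are present. Since $I_g$ is monotone,
$$T(V)\ge T(R)+\sum_{g\notin R}I_g(R\cup\mathrm{pa}_g).$$
Compare with (6) and use $T(R)\ge0$. □

**Lemma 2.** *Let $g$ have at most $k$ parents and valid scores. If $\mathrm{pa}_g\subset R$ and $\eta_g(R)<\lambda/2$, then $|\hat S_g(R)|\le|\mathrm{pa}_g|$, and $\hat S_g(R)$ contains every parent of strength at least $(k+2)\lambda$.*

*Proof.* Write $S=\hat S_g(R)$. The set $\mathrm{pa}_g$ is feasible in (3), so (5) gives
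$$I_g(S)-I_g(\mathrm{pa}_g)\ge\lambda(|S|-|\mathrm{pa}_g|)-\lambda/2. \tag{7}$$
The left side is at most $\eta_g(R)<\lambda/2$. Hence $|S|-|\mathrm{pa}_g|<1$, which proves the first claim. By the chain rule and (7),
$$\begin{aligned}
D_g(S)&=2\big[I_g(S\cup\mathrm{pa}_g)-I_g(\mathrm{pa}_g)\big]+\big[I_g(\mathrm{pa}_g)-I_g(S)\big]\\
&\le2\eta_g(R)+k\lambda+\lambda/2<(k+2)\lambda.
\end{aligned}$$
By (2), any parent outside $S$ has strength below $(k+2)\lambda$. □

### Proof of Theorem 1

For each gene, the selection frequencies of the sets sum to 1, and those of the individual candidates sum to at most $k$. This gives the two size bounds.

For $S\subset V\setminus\{g\}$ with $|S|\le k$, let $F_{g,S}$ be the event that
$$S\subset R\quad\text{and}\quad I_g\big((R\setminus\{g\})\cup S\big)-I_g(S)<\lambda/2.$$
These events depend neither on the DAG nor on the scores, and there are at most $d^{k+1}$ of them. If $\Pr(F_{g,S})\ge\rho^k/2$, the Chernoff bound shows that its frequency over the rounds is below $\rho^k/4$ with probability at most $e^{-N\rho^k/16}$. So, with probability at least $1-\delta$, every such event has frequency at least $\rho^k/4$. Assume from now on that this holds.

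Fix $G$ and define
$$\mathcal E=\{g:\Pr(\eta_g(R)\ge\lambda/2)>1/2\}.$$
The value of $\eta_g(R)$ does not depend on whether $g$ or any of its parents belongs to $R$. Taking expectations in Lemma 1 therefore gives
$$(1-\rho)\sum_{g\in V}\mathbb E\,\eta_g(R)\le\rho Jd.$$
Each gene in $\mathcal E$ contributes at least $\lambda/4$ to the sum, so
$$|\mathcal E|\le\frac{4\rho Jd}{(1-\rho)\lambda}=\varepsilon d.$$
If $R$ contains no proper descendant of $g$, then $\eta_g(R)=0$ by the local Markov property. By a union bound, a gene with at most $1/(2\rho)$ descendants is not in $\mathcal E$.

Finally, let $g\notin\mathcal E$ have at most $k$ parents and valid scores. The events $\{\mathrm{pa}_g\subset R\}$ and $\{\eta_g(R)<\lambda/2\}$ are independent, so $\Pr(F_{g,\mathrm{pa}_g})\ge\rho^k/2$. Lemma 2 thus applies in at least a fraction $\rho^k/4$ of the rounds. In each of these rounds all parents of strength at least $\gamma$ are selected, which proves part 1. If every parent has this strength, the size bound in Lemma 2 forces $\hat S_g(R)=\mathrm{pa}_g$, which proves part 2. □

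### Proof of Theorem 2

By Hoeffding's inequality, the empirical mean of a fixed $\log f$ differs from its expectation by more than $\lambda/8$ with probability at most $2\exp(-n\lambda^2/(128B^2))$. Take a union bound over the at most $Kd^{k+1}$ approximating functions. With probability at least $1-\delta$, every $f$ in every class then has error at most $\lambda/8+2\lambda/16=\lambda/4$. The same bound holds for the suprema. The population scores satisfy (5) without the terms $\lambda/4$, so the empirical scores are valid. □

### Proof of Theorem 3

*The distribution.* Take $r-1$ layers of independent uniform signs, called hubs. Each layer is indexed by $\mathbb Z_L^{r-2}$, which is a single point if $r=2$. A reporter of one or two hubs is their product times an independent sign of mean $1/2$. Introduce:

- $L$ left reporters for each hub of layer 1;
- $L$ right reporters for each hub of layer $r-1$;
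- for $2\le i\le r-1$, one reporter for each pair of hubs $(i-1,u)$, $(i,w)$ such that $u$ and $w$ agree outside coordinate $i-1$.

Let $P$ be the law of any number of independent copies of this system. Let $H$ be the total number of first-layer hubs. Then $d=(r-1)H+rLH\le2rLH$.

*The random DAG.* In each copy, draw $s$ uniformly from $\mathbb Z_L^{r-2}$. From each hub $(1,u)$, follow the path through the hubs
$$\big(i,\ u+(s_1,\dots,s_{i-1},0,\dots,0)\big),\qquad i=1,\dots,r-1.$$
These $H$ paths partition the hubs. For each path, choose a left reporter of its first hub and a right reporter of its last hub, uniformly and independently. Together with the reporters of consecutive hubs on the path, this gives a block with hubs $h_1,\dots,h_{r-1}$ and reporters $x_1,\dots,x_r$. Distinct blocks are independent under $P$.

Put $h_0=h_r=1$. The law of a block is proportional to $\prod_{i=1}^r(1+\frac12x_ih_{i-1}h_i)$. For $0\le j\le r-1$, summing over the hubs after $h_j$ leaves a law proportional to
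$$\prod_{i=1}^j\big(1+\tfrac12x_ih_{i-1}h_i\big)\cdot\big(1+2^{-(r-j)}h_jx_{j+1}\cdots x_r\big).$$
In the order $x_1,\dots,x_r,h_1,\dots,h_{r-1}$, the block therefore factorizes as follows.

- The reporters $x_1,\dots,x_{r-1}$ are uniform and have no parents.
- The reporter $x_r$ has parents $x_1,\dots,x_{r-1}$ and mechanism $(1+2^{-r}x_1\cdots x_r)/2$.
- The hub $h_j$ has parents $x_j,\dots,x_r$, and also $h_{j-1}$ if $j\ge2$. Its mechanism is proportional to $(1+\frac12x_jh_{j-1}h_j)(1+2^{-(r-j)}h_jx_{j+1}\cdots x_r)$.

Reporters outside the blocks keep their hubs as parents. The result is a DAG of in-degree at most $r$ on which $P$ factorizes. Its mechanisms are positive, depend on each of their parents, and belong to a finite collection determined by $r$. Proposition 1(a), with $\mu$ uniform, gives $\gamma_r>0$.

*The bounds.* A fixed pair of genes is the pair $(x_1,x_r)$ of some block with probability at most $L^{-1}L^{-(r-2)}L^{-1}=L^{-r}$. The masks in part 1 have at most $HL^r/2$ edges and are independent of the random DAG. In expectation, they retain at most $H/2$ of the $H$ edges $x_1\to x_r$. These edges point to distinct genes and $H/2\ge d/(4rL)$, so part 1 follows.

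The parent set of a first-layer hub is uniform over $L^r$ possibilities. A list of at most $L^r/2$ sets misses it with probability at least $1/2$, which gives part 2.

For $r=2$ and a single copy, $d=2L+1$. Each of the $L^2$ pairs of a left and a right reporter is an edge with positive probability. This proves the last claim. □

### Proof of Theorem 4

*Stage 1.* Apply Proposition 1(a) with $\mu$ uniform and with $q\alpha$ in place of $\alpha$. The expected squared distance there is at least $2q^{-k-1}\beta^2$, so every edge has strength at least $\gamma=\alpha^{2k}\beta^2/2$. Use as model classes the conditional probability tables with entries at least $\alpha$. Theorem 2 applies with $B=\log(1/\alpha)$ and $K=\lceil16B/\lambda\rceil^{q^{k+1}}$.

Put $\varepsilon'=\varepsilon/5$. Apply Theorems 1 and 2 with $J=\log q$ and with both error parameters equal to $\varepsilon'$. With probability at least $1-2\varepsilon'$, all but $\varepsilon'd$ genes have $\mathrm{pa}_g\in\mathcal L_g$.

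Set $\kappa=\alpha^{2k}\beta^2/16$ and $\theta=\kappa/(k+1)$. By (9) in Appendix B, every configuration of at most $k+1$ genes has probability at least $\alpha^{k+1}$. Hoeffding's inequality and a union bound then show that $C\log(d/\varepsilon)$ control cells estimate all the values $\log P(X_g=0\mid x_S)$, $|S|\le k$, within $\theta/4$, with probability at least $1-\varepsilon'$. Fix control cells and subsets for which all these events hold.

*Stage 2.* Fix $g$ with $\mathrm{pa}_g\in\mathcal L_g$. For each $S\in\mathcal L_g$,
$$Q_S(x)=\frac{p(x)\,\mathbf 1\{x_g=0\}}{P(X_g=0\mid x_S)}$$
is a probability distribution, and $Q=Q_{\mathrm{pa}_g}$ is the law of a knockout cell. Hence
$$\Lambda_S=\frac{Q_S}{Q}=\frac{p_g(0\mid x_{\mathrm{pa}_g})}{P(X_g=0\mid x_S)}$$
has mean 1 under $Q$. If (4) selects $S\ne\mathrm{pa}_g$, then
$$\frac1m\sum_{i=1}^m\log\Lambda_S(x^i)\ge\theta(|S|-|\mathrm{pa}_g|)-\theta/2. \tag{8}$$
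If $|S|>|\mathrm{pa}_g|$, Markov's inequality for $\prod_i\Lambda_S(x^i)$ bounds the probability of (8) by $e^{-m\theta/2}$.

Otherwise $S$ omits a parent $a$. Choose two configurations of $S\cup\mathrm{pa}_g$ that differ only at $a$ and on which $p_g(0\mid\cdot)$ differs by at least $\beta$. Its square root then differs by at least $\beta/2$, whereas $P(X_g=0\mid x_S)$ is unchanged. Both configurations have $Q$-probability at least $\alpha^{2k}$, by (9) applied to the knockout model. Consequently,
$$\begin{aligned}
1-\mathbb E_Q\sqrt{\Lambda_S}&=\tfrac12\mathbb E_Q\big(1-\sqrt{\Lambda_S}\big)^2\\
&\ge\tfrac12\mathbb E_Q\Big(\sqrt{P(X_g=0\mid X_S)}-\sqrt{p_g(0\mid X_{\mathrm{pa}_g})}\Big)^2\ge\tfrac12\alpha^{2k}\frac{\beta^2}8=\kappa.
\end{aligned}$$
The right side of (8) is at least $-\kappa$. Markov's inequality for $\prod_i\sqrt{\Lambda_S(x^i)}$ bounds the probability of (8) by $e^{m\kappa/2}(1-\kappa)^m\le e^{-m\theta/2}$.

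The error probability at $g$ is thus at most $4\rho^{-k}e^{-m\theta/2}$. Since $1/\rho=O(1/\varepsilon)$, this is at most $\varepsilon'$ when $m\ge C\log(1/\varepsilon)$. Summing the five contributions gives an expected number of errors of at most $5\varepsilon'd=\varepsilon d$.

*Lower bound.* Take $d/2$ independent pairs of uniform bits that agree with probability $3/4$, and orient each pair independently and uniformly. The orientation of a pair affects only the $2m$ cells in which one of its members is knocked out. In each such cell, the other member has law $(3/4,1/4)$ under one orientation and $(1/2,1/2)$ under the other. These laws have common mass $3/4$, so any rule misorients the pair with probability at least $\frac12(3/4)^{2m}$. At least $\frac d4(3/4)^{2m}$ genes therefore receive a wrong parent set in expectation. □

## B. Edge strength

We prove Proposition 1. Fix $S\subset V\setminus\{a,g\}$ with $|S|\le k$, and put $U=S\cup\mathrm{pa}_g$, so that $|U|\le2k$.

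*Part (a).* In the factorization of $P$, replace the mechanism of each gene of $U$ by the smaller measure $\alpha\mu$. The result is $\alpha^{|U|}$ times a probability law under which the genes of $U$ are independent with law $\mu$. Hence
$$P_U\ge\alpha^{|U|}\mu^{\otimes U}. \tag{9}$$
This step uses the hypothesis only for the mechanisms of genes in $U$.

Write $P_{g\mid W}$ for the conditional law of $X_g$ given $X_W$, and let $t(x_U)=\mathrm{TV}(P_{g\mid\mathrm{pa}_g},P_{g\mid S})$. Pinsker's inequality and the triangle inequality give
$$D_g(S)=\mathbb E\,\mathrm{KL}(P_{g\mid U}\|P_{g\mid S})+\mathbb E\,\mathrm{KL}(P_{g\mid U}\|P_{g\mid\mathrm{pa}_g})\ge\mathbb E\,t(X_U)^2.$$
By (9), this is at least $\alpha^{2k}\,\mathbb E\,t(Z_U)^2$. Since $a\notin S$, we have $Z_S=Z'_S$, and so
$$\mathrm{TV}\big(p_g(\cdot\mid Z_{\mathrm{pa}_g}),p_g(\cdot\mid Z'_{\mathrm{pa}_g})\big)\le t(Z_U)+t(Z'_U).$$
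The expected square of the right side is at most $4\,\mathbb E\,t(Z_U)^2$, which proves (a).

*Part (b).* Let $m_W$ and $v_W$ be the conditional mean and variance of $X_g$ given $X_W$. For $W\subset U$ we have $v_W-v_U=\mathbb E(m_U-m_W)^2$. Using $\log(x/y)\ge(x-y)/x$,
$$\begin{aligned}
D_g(S)&=\frac12\log\frac{v_S}{v_U}+\frac12\log\frac{v_{\mathrm{pa}_g}}{v_U}\\
&\ge\frac{\mathbb E(m_U-m_S)^2+\mathbb E(m_U-m_{\mathrm{pa}_g})^2}{2v}\ge\frac{\mathbb E(m_{\mathrm{pa}_g}-m_S)^2}{4v}.
\end{aligned}$$
The difference $m_{\mathrm{pa}_g}-m_S$ is an affine function of $X_U$ with coefficient $b$ on $X_a$. Its second moment is therefore at least $b^2\sigma$. □
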